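\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs for Differentially Private Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
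Dong, Liang and Yi proved that their algorithm $\mathrm{SeparateCov}$ estimates a covariance matrix of trace $\tr$ under zCDP with Frobenius error $\tilde O(d^{1/4}\sqrt{\tr}/\sqrt n+\sqrt d/n)$. We prove this theorem in a few lines, for the same algorithm and with the same constants. The proof derives one inequality in the semidefinite order and takes its inner product with the covariance matrix. The same step gives a short proof of their tail-sensitive bound, for a simpler algorithm that makes a single call to the Gaussian mechanism and never selects a clipping threshold.
\end{abstract}

\section{Introduction}
Let $\X=(X_1,\dots,X_n)$ be a dataset of $n$ points in the Euclidean unit ball $\mathcal B_d\subset\mathbb R^d$, and let $\bSigma=\frac1n\sum_iX_iX_i^T$. We want to release $\bSigma$ under $\rho$-zCDP (zero-concentrated differential privacy) with small error in the Frobenius norm. Adding Gaussian noise to every entry costs $\tilde O(d/n)$ \cite{DTTZ14}, where $\tilde O$ hides logarithmic factors and the dependence on $\rho$. Dong, Liang and Yi \cite{DLY22} proved two bounds that are much smaller in high dimension or when most points are short. This paper simplifies the proofs of both.

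\subsection{The Trace-sensitive Bound}
For a symmetric matrix $\A$, let $\lambda_1[\A]\ge\dots\ge\lambda_d[\A]$ be its eigenvalues, $\Lam[\A]$ the diagonal matrix listing them in this order, and $\mathbf P[\A]$ an orthogonal matrix with $\A=\mathbf P[\A]\Lam[\A]\mathbf P[\A]^T$. Write $\Lam=\Lam[\bSigma]$ and $\tr=\tr[\bSigma]=\frac1n\sum_i\|X_i\|_2^2\le1$.

The algorithm $\mathrm{SeparateCov}$ attaches noisy eigenvalues of $\bSigma$ to the eigenvectors of a noisy copy of $\bSigma$. The main theorem of \cite{DLY22}, their Theorem~1, bounds its error by $\tilde O(d^{1/4}\sqrt{\tr}/\sqrt n+\sqrt d/n)$, with explicit constants. The substance of the theorem is the first term, which measures the damage done by using the wrong eigenvectors.

Our proof is as follows. Let $\B$ be the noisy copy, let $\delta=\|\B-\bSigma\|_2$, and let $\C$ have the eigenvectors of $\B$ and the eigenvalues of $\bSigma$. Since eigenvalues are monotone in the semidefinite order,
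\[
\bSigma\preceq\B+\delta\I\preceq\C+2\delta\I,
\qquad\text{and so}\qquad
\|\C-\bSigma\|_F^2=2\ip{\bSigma}{\bSigma-\C}\le4\delta\cdot\tr .
\]
It only remains to insert $\delta=\tilde O(\sqrt d/n)$. Section~\ref{sec:trace} writes this out in full.

\subsection{The Tail-sensitive Bound}
The second result of \cite{DLY22}, their Theorem~3, is stated in terms of the tail
\[
\gamma(\X,\tau)=\frac1n\sum_{i:\,\|X_i\|_2>\tau}\|X_i\|_2^2 .
\]
It gives an algorithm, $\mathrm{AdaptiveCov}$, with error
\begin{equation}\label{eq:tailgoal}
\tilde O\left(\min_\tau\left(\gamma(\X,\tau)+\min\left(\frac{\tau^2d}{n},\ \frac{\tau d^{1/4}\sqrt{\tr}}{\sqrt n}+\frac{\tau^2\sqrt d}{n}\right)\right)+2^{-dn}\right).
\end{equation}
That algorithm privately estimates the radius and the trace of the data, searches for a clipping threshold $\tau$ with the sparse vector technique, and then chooses between two estimators. The analysis has to follow the errors of all four steps.

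Section~\ref{sec:tail} reaches \eqref{eq:tailgoal} with none of these steps. We group the points into dyadic shells by norm, add noise to each shell in proportion to its squared radius, shrink the eigenvalues by the noise level, and sum. The parameter $\tau$ appears only in the analysis. This second proof is for a new algorithm, and says nothing about $\mathrm{AdaptiveCov}$ itself.

\section{Related Work}
Trace-sensitive bounds were obtained by Amin et al.~\cite{ADK19}, who also release eigenvalues and eigenvectors separately. The proof in \cite{DLY22} expands $\|\C-\bSigma\|_F^2$ as a sum over the noisy eigenvectors. It bounds each summand by a chain of four comparisons, using an auxiliary subspace and an auxiliary maximizing vector. We keep their split of the error into two parts, their use of $\|\C\|_F=\|\bSigma\|_F$, and their privacy argument. What we remove is the analysis of individual eigenvectors.

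A second route to such bounds is the projection mechanism \cite{NTZ13}. Under pure DP, d'Orsi and Novikov \cite{DN26} obtain a trace-sensitive bound by projecting a noisy matrix onto a nuclear-norm ball. The closest argument to ours is that of d'Orsi, Novikov and McKelvie \cite{DNM26}, who obtain the optimal pure-DP rates in all Schatten norms. They estimate the radius of the ball privately and treat small radii as a separate case. They then identify the projection with soft-thresholding, bound the threshold by Weyl's inequality, and interpolate between a spectral-norm and a nuclear-norm error bound. Their estimator is different, but Weyl's inequality plays the same role for us, and their interpolation step could also be used to finish our proof. We show that a one-sided inequality is enough, so that no nuclear norm, interpolation, projection or case distinction is needed for Theorem~\ref{th:sep}.

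Soft-thresholding of eigenvalues is a standard estimator in statistics. Lemma~\ref{lm:soft} is an elementary special case, up to constants, of the oracle inequalities in \cite{KLT11,Lou14}; we prove it directly. Dyadic classes of norms are used in \cite{DLY22} to estimate the clipping bias. Adding noise to each dyadic class at its own scale, and comparing the result with the noise level, was used by Dong et al.~\cite{DLF24} to find a clipping threshold for private sums. We have not seen these two devices combined to prove \eqref{eq:tailgoal}.

\section{Preliminaries}

\subsection{Differential Privacy}
Two datasets are neighbors if one is obtained from the other by replacing a single point. A mechanism is $\rho$-zCDP if, for all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between its outputs on any two neighbors is at most $\rho\alpha$.

\begin{lemma}[\cite{BS16}]\label{lm:dp}
If $\|f(\X)-f(\X')\|_2\le\Delta$ for all neighbors $\X,\X'$, then adding independent $\mathcal N(0,\Delta^2/(2\rho))$ noise to each coordinate of $f(\X)$ is $\rho$-zCDP. The parameters $\rho$ add under composition and are preserved by post-processing.
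\end{lemma}

For a symmetric matrix, the noise is added to the upper triangle and mirrored. The $\ell_2$ norm of the upper triangle is at most the Frobenius norm, so we may measure sensitivity in the latter. Every sensitivity bound below comes from the following fact about Euclidean spaces:
\begin{equation}\label{eq:sens}
\|a\|,\|b\|\le1/n\ \text{ and }\ \ip ab\ge0\quad\Longrightarrow\quad\|a-b\|\le\sqrt2/n .
\end{equation}

\subsection{The Semidefinite Order}
For symmetric matrices, $\ip\A\B=\tr[\A\B]$, $\|\A\|_2$ is the spectral norm, and $\A\preceq\B$ means that $\B-\A$ is positive semidefinite. If $\A\preceq\B$ and $\M\succeq0$, then $\ip\M\A\le\ip\M\B$, since $\M$ is a sum of matrices $uu^T$. We also use the classical monotonicity of eigenvalues.

\begin{lemma}[Weyl]\label{lm:weyl}
If $\A\preceq\B$, then $\Lam[\A]\preceq\Lam[\B]$.
\end{lemma}
\begin{proof}
The span of the first $k$ eigenvectors of $\A$ and the span of the last $d-k+1$ eigenvectors of $\B$ share a unit vector $u$. Then $\lambda_k[\A]\le u^T\A u\le u^T\B u\le\lambda_k[\B]$.
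\end{proof}

\subsection{Concentration Inequalities}
Write $\W\sim\mathrm{SGW}(d)$ for a symmetric $d\times d$ matrix with independent $\mathcal N(0,1)$ entries on and above the diagonal. We need two standard tail bounds.

\begin{lemma}\label{lm:conc}
Let $\Y\sim\mathcal N(0,\I_{d\times d})$, $\W\sim\mathrm{SGW}(d)$ and $\beta\in(0,1)$. Each of the following holds with probability at least $1-\beta$:
\begin{align*}
\|\Y\|_2&\le\eta(d,\beta):=\sqrt{d+2\sqrt{d\ln(1/\beta)}+2\ln(1/\beta)},\\
\|\W\|_2&\le\upsilon_0(d,\beta):=2\sqrt d+2\sqrt{\ln(2/\beta)}.
\end{align*}
\end{lemma}

The first is the $\chi^2$ bound of \cite[Lemma~1]{LM00}. The second is the usual bound for Gaussian Wigner matrices \cite{DS01}; Appendix~\ref{app:wigner} recalls its derivation in this normalization. The results of \cite{DLY22} are stated with a function $\upsilon\ge\upsilon_0$ (see Appendix~\ref{app:compare}), so our statements imply the ones with $\upsilon$.

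\section{Trace-sensitive Algorithm}\label{sec:trace}
Algorithm~\ref{alg:sep} is the algorithm of \cite{DLY22}, unchanged.

\begin{algorithm}[ht]
\caption{$\mathrm{SeparateCov}$ \cite{DLY22}}\label{alg:sep}
\begin{algorithmic}[1]
\REQUIRE $\X\in\mathcal B_d^n$; $\rho>0$.
\STATE $\sigma\gets\sqrt2/(\sqrt\rho\,n)$; draw $\Y\sim\mathcal N(0,\I_{d\times d})$ and $\W\sim\mathrm{SGW}(d)$ independently
\STATE $\widetilde\Lam\gets\Lam+\sigma\,\diag(\Y)$
\STATE $\B\gets\bSigma+\sigma\W$; \ $\Q\gets\mathbf P[\B]$
\RETURN $\widetilde\bSigma_{\mathrm{Sep}}=\Q\widetilde\Lam\Q^T$
\end{algorithmic}
\end{algorithm}

For completeness we first recall why it is private.

\begin{lemma}\label{lm:priv}
$\mathrm{SeparateCov}$ is $\rho$-zCDP.
\end{lemma}
\begin{proof}
Neighbors have covariance matrices $\bSigma=\A+xx^T/n$ and $\bSigma'=\A+yy^T/n$ with $x,y\in\mathcal B_d$. By \eqref{eq:sens}, $\|\bSigma-\bSigma'\|_F\le\sqrt2/n$. The diagonal matrices $\Lam[\bSigma]-\Lam[\A]$ and $\Lam[\bSigma']-\Lam[\A]$ are nonnegative by Lemma~\ref{lm:weyl} and have trace at most $1/n$. So \eqref{eq:sens} also gives $\|\Lam[\bSigma]-\Lam[\bSigma']\|_F\le\sqrt2/n$. By Lemma~\ref{lm:dp}, each of $\widetilde\Lam$ and $\B$ is $(\rho/2)$-zCDP, and the output is a function of the pair.
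\end{proof}

\begin{theorem}[{\cite[Theorem~1]{DLY22}}]\label{th:sep}
For every $\rho>0$, $\beta\in(0,1)$ and $\X\in\mathcal B_d^n$, with probability at least $1-\beta$,
\[
\|\widetilde\bSigma_{\mathrm{Sep}}-\bSigma\|_F\le
\frac{2^{1.25}\sqrt{\tr}}{\rho^{1/4}\sqrt n}\sqrt{\upsilon_0\Big(d,\frac\beta2\Big)}
+\frac{\sqrt2}{\sqrt\rho\,n}\,\eta\Big(d,\frac\beta2\Big)
=\tilde O\left(\frac{d^{1/4}\sqrt{\tr}}{\sqrt n}+\frac{\sqrt d}{n}\right).
\]
\end{theorem}
\begin{proof}
Let $\delta=\sigma\|\W\|_2$ and $\C=\Q\Lam\Q^T$. From $\B\preceq\bSigma+\delta\I$, Lemma~\ref{lm:weyl} gives $\Lam[\B]\preceq\Lam+\delta\I$, which after conjugation by $\Q$ reads $\B\preceq\C+\delta\I$. Hence $\bSigma\preceq\B+\delta\I\preceq\C+2\delta\I$. Since $\|\C\|_F=\|\bSigma\|_F$ and $\bSigma\succeq0$,
\begin{equation}\label{eq:key}
\|\C-\bSigma\|_F^2=2\ip{\bSigma}{\bSigma-\C}\le2\ip{\bSigma}{2\delta\I}=4\delta\cdot\tr .
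\end{equation}
The output is $\C+\sigma\Q\,\diag(\Y)\Q^T$, so its error is at most $2\sqrt{\sigma\|\W\|_2\cdot\tr}+\sigma\|\Y\|_2$. Apply Lemma~\ref{lm:conc} to $\W$ and to $\Y$, each with failure probability $\beta/2$.
\end{proof}

\paragraph{Remark}
Inequality \eqref{eq:key} is deterministic, so it holds for any symmetric noise of spectral norm $\delta$. Its constant cannot be improved: equality holds for $\bSigma=\diag(2\delta,0)$ and $\B=\delta\I$, with $\Q$ exchanging the two coordinates. Since $\tr\le1$, Theorem~\ref{th:sep} contains the worst-case bound $\tilde O(d^{1/4}/\sqrt n+\sqrt d/n)$ of \cite[Theorem~2]{DLY22}.

\section{Tail-sensitive Algorithm}\label{sec:tail}

\subsection{Thresholded Covariance}
For a symmetric matrix $\M$, let $\M_+$ be the result of replacing its negative eigenvalues by zero. The inner product used in \eqref{eq:key} also controls the estimator $(\B-\delta\I)_+$, and here even Lemma~\ref{lm:weyl} is not needed.

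\begin{lemma}\label{lm:soft}
Let $\A\succeq0$ have trace $t$, and let $\B$ be symmetric with $\|\B-\A\|_2\le\delta$. Then $\C=(\B-\delta\I)_+$ satisfies
\[
\|\C-\A\|_F\le\min\big(t,\ \sqrt{2\delta t},\ 2\delta\sqrt d\big).
\]
\end{lemma}
\begin{proof}
Put $\M=\B-\delta\I$, so that $\A-2\delta\I\preceq\M\preceq\A$. We have $\ip\C\C=\ip\C\M\le\ip\C\A$, and therefore
\[
\|\C-\A\|_F^2\le\ip{\A}{\A-\C}.
\]
As $\A-\C\preceq\A$, the right side is at most $\|\A\|_F^2\le t^2$. As $\A-\C\preceq\A-\M\preceq2\delta\I$, it is also at most $2\delta t$. Finally, $\M\succeq-2\delta\I$ gives $\C-\A\preceq\C-\M\preceq2\delta\I$. Thus $\|\C-\A\|_2\le2\delta$, and the third bound follows.
\end{proof}

\paragraph{Remark}
Take $\B=\bSigma+\W/(\sqrt\rho\,n)$ and $\delta=\upsilon_0(d,\beta)/(\sqrt\rho\,n)$. Then $(\B-\delta\I)_+$ is $\rho$-zCDP, and with probability at least $1-\beta$ its error is at most $\sqrt{2\,\tr\cdot\upsilon_0(d,\beta)}/(\rho^{1/4}\sqrt n)$. So if the algorithm may depend on $\beta$, one noisy matrix already achieves the bound of Theorem~\ref{th:sep}, without the second term.

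\subsection{Shell Covariance: Avoiding the Clipping Threshold}
The first bound in Lemma~\ref{lm:soft} says that the error never exceeds the trace, however large the noise is. This lets us process all scales at once. The shells of long points cost at most their mass, which is what the tail term allows, and the costs of the remaining shells form a geometric series.

\begin{algorithm}[ht]
\caption{$\mathrm{ShellCov}$}\label{alg:shell}
\begin{algorithmic}[1]
\REQUIRE $\X\in\mathcal B_d^n$; $\rho>0$; $\beta\in(0,1)$; number of shells $J\ge1$.
\STATE $s\gets\upsilon_0(d,\beta/J)/(\sqrt\rho\,n)$
\FOR{$j=0,\dots,J-1$}
\STATE $r_j\gets2^{-j}$; \ $\bSigma_j\gets\frac1n\sum_{i:\,r_j/2<\|X_i\|_2\le r_j}X_iX_i^T$
\STATE $\B_j\gets\bSigma_j+\frac{r_j^2}{\sqrt\rho\,n}\W_j$, with a fresh $\W_j\sim\mathrm{SGW}(d)$
\STATE $\C_j\gets(\B_j-sr_j^2\I)_+$
\ENDFOR
\RETURN $\widetilde\bSigma_{\mathrm{Shell}}=\sum_j\C_j$
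\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:shell}
$\mathrm{ShellCov}$ is $\rho$-zCDP. For every $\X\in\mathcal B_d^n$, with probability at least $1-\beta$,
\[
\|\widetilde\bSigma_{\mathrm{Shell}}-\bSigma\|_F\le
\min_{\tau\ge0}\Big(\gamma(\X,\tau)+\min\big(11\tau^2s\sqrt d,\ \tau\sqrt{11s\cdot\tr}\big)\Big)+4^{-J},
\]
where $s=\upsilon_0(d,\beta/J)/(\sqrt\rho\,n)$.
\end{theorem}
\begin{proof}
Consider the tuple $(\bSigma_j/r_j^2)_{j<J}$. Each point contributes to at most one entry, and its contribution is positive semidefinite with Frobenius norm at most $1/n$. By \eqref{eq:sens} the whole tuple has sensitivity at most $\sqrt2/n$. So $(\B_j/r_j^2)_{j<J}$ is $\rho$-zCDP by Lemma~\ref{lm:dp}, and the output is a function of it.

By Lemma~\ref{lm:conc} and a union bound, with probability at least $1-\beta$ we have $\|\B_j-\bSigma_j\|_2\le sr_j^2$ for all $j$. Then Lemma~\ref{lm:soft} applies to every shell. Write $e_j=\|\C_j-\bSigma_j\|_F$ and $t_j=\tr[\bSigma_j]$. The points in no shell have norm at most $2^{-J}$, so the total error is at most $\sum_je_j+4^{-J}$.

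Fix $\tau\ge0$. A shell with $r_j\ge2\tau$ contains only points of norm greater than $\tau$, so
\[
\sum_{r_j\ge2\tau}e_j\le\sum_{r_j\ge2\tau}t_j\le\gamma(\X,\tau).
\]
For the other shells, let $D=\sum_{r_j<2\tau}2sr_j^2\le2s\cdot\frac43(2\tau)^2\le11\tau^2s$. The third bound of Lemma~\ref{lm:soft} gives $\sum_{r_j<2\tau}e_j\le D\sqrt d$. The second bound and Cauchy--Schwarz give
\[
\sum_{r_j<2\tau}e_j\le\sum_{r_j<2\tau}\sqrt{2sr_j^2\,t_j}\le\sqrt{D\cdot\tr}.\qedhere
\]
\end{proof}

With $J=dn$ we have $s=\tilde O(\sqrt d/n)$, so Theorem~\ref{th:shell} gives \eqref{eq:tailgoal}, without the term $\tau^2\sqrt d/n$. Appendix~\ref{app:compare} compares the logarithmic factors. The price is running time: $\mathrm{ShellCov}$ computes $J$ eigendecompositions, while $\mathrm{AdaptiveCov}$ computes at most two. If an additive error of $1/\mathrm{poly}(n)$ is acceptable, $J=O(\log n)$ suffices.

\appendix

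\section{The spectral norm of the noise}\label{app:wigner}
This is the standard argument of \cite{DS01}. It uses two textbook results.
\begin{itemize}
\item Sudakov--Fernique \cite[Theorem~7.2.11]{Ver18}: if centered Gaussian processes satisfy $\mathbb E(G_u-G_v)^2\le\mathbb E(H_u-H_v)^2$ for all $u,v$, then $\mathbb E\sup_uG_u\le\mathbb E\sup_uH_u$.
\item Gaussian concentration \cite[Theorem~5.6]{BLM13}: a $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $z>0$ with probability at most $e^{-z^2/(2K^2)}$.
\end{itemize}
For symmetric $\M$, the variance of $\ip\W\M$ is at most $2\|\M\|_F^2$. So for unit vectors $u,v$,
\[
\mathbb E\,(u^T\W u-v^T\W v)^2\le2\|uu^T-vv^T\|_F^2=4(1-\ip uv^2)\le4\|u-v\|_2^2 .
\]
Comparison with $H_u=2\ip{\Y}{u}$ gives $\mathbb E\lambda_1[\W]\le2\,\mathbb E\|\Y\|_2\le2\sqrt d$. Also, $\lambda_1[\W]$ is a $\sqrt2$-Lipschitz function of the upper triangle of $\W$, so $\Pr[\lambda_1[\W]>2\sqrt d+z]\le e^{-z^2/4}$. The same holds for $-\W$. Take $z=2\sqrt{\ln(2/\beta)}$.

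\section{Comparison with the explicit bounds of \cite{DLY22}}\label{app:compare}
In this appendix $\log x=\max(1,\ln x)$, as in \cite{DLY22}.

\paragraph{Trace-sensitive bound.}
Their $\eta$ is ours with $\log$ in place of $\ln$, so it is at least ours. Their $\upsilon(d,\beta)$ equals $2\sqrt d+2d^{1/6}\log^{1/3}d+2\sqrt{2\log(1/\beta)}$ plus a nonnegative term. Hence
\[
\upsilon(d,\beta)\ge2\sqrt d+2+2\sqrt{\ln(1/\beta)}\ge\upsilon_0(d,\beta),
\]
and Theorem~\ref{th:sep} implies their Theorem~1 exactly as stated there.

\paragraph{Tail-sensitive bound.}
Put $L=\log(1/\beta)$. The explicit form of their Theorem~3 is
\begin{equation}\label{eq:explicit}
O\left(\min_\tau\left(N(\tau)\,\frac{L^{1/4}\log n}{\rho^{1/4}}+\gamma(\X,\tau)\,\frac{\log(dn/\beta)}{\sqrt\rho}\right)+2^{-dn}\right).
\end{equation}
Here $N(\tau)$ is their $\mathrm{Noise}(\X,\tau,\rho/2,\beta/2)$, which by its definition satisfies
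\[
N(\tau)=\Omega\left(\min\left(\frac{\tau^2(d+\sqrt L)}{\sqrt\rho\,n},\ \frac{\tau\sqrt{\tr}\,(\sqrt d+\sqrt L)^{1/2}}{\rho^{1/4}\sqrt n}\right)\right).
\]
For $J=dn$ we have $\upsilon_0(d,\beta/J)=O\big((\sqrt d+\sqrt L)\sqrt{\log n}\big)$. Moreover, $\sqrt{dL}\le L^{1/4}(d+\sqrt L)$ by the AM--GM inequality. So for every $\rho>0$, the bound of Theorem~\ref{th:shell} is
\[
\min_\tau\Big(O\big(N(\tau)\,L^{1/4}\sqrt{\log n}\big)+\gamma(\X,\tau)\Big)+4^{-dn}.
\]
This implies \eqref{eq:explicit} when $\rho=O(1)$. As $\rho\to\infty$, the extra factors $\rho^{-1/4}$ and $\rho^{-1/2}$ in \eqref{eq:explicit} tend to zero, and we do not claim them in that range. The form \eqref{eq:tailgoal} holds for all $\rho$.

\end{document}
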